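\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Rate}{\mathcal{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\done}{\hfill$\blacksquare$}

\begin{document}

\title{The Exact Bit Cost of Sketched Least Squares:\\ Sharp Lower Bounds and an Optimal Shrinkage Code}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine, up to a factor $1+o(1)$, how many bits a sketch must have for a least squares problem with $d$ unknowns to be solved to relative prediction error $\eps$. Neither the sketch nor the estimator is assumed to be linear. We treat two models. In the first, the whole problem arrives as a turnstile stream with $L$-bit entries, where $L$ is large compared with the logarithm of the number of rows. For tall problems and vanishing failure probability, the optimal memory is $(1+o(1))\,d^2(1+1/\eps)L$ bits. Thus no streaming algorithm improves on sketch-and-solve, even by a constant factor. In the second, the response vector is compressed without knowledge of the data matrix, the decoder knows the matrix, and the signal-to-noise ratio (SNR) is at most $\rho$. For tall problems we find the rate-distortion function in closed form for all $\eps$ and $\rho$, and more generally the exact cost of a prescribed curve of error against SNR. The limit is approached in polynomial time by a layered code with a James-Stein decoder.
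\end{abstract}

\section{Introduction}
Given $A\in\R^{n\times d}$ of rank $d$ and $y\in\R^n$, the least squares solution and its residual are
\[
x_{LS}=\arg\min_{x\in\R^d}\norm{Ax-y}^2,\qquad y^\perp=y-Ax_{LS}.
\]
A sketching method keeps a short random summary of the data and computes an estimate $\widetilde x$ from it. The estimate has relative prediction error $\eps$ if $\norm{A(\widetilde x-x_{LS})}^2\le\eps\norm{y^\perp}^2$. Equivalently, its objective value is within a factor $1+\eps$ of the optimum. The standard method, sketch-and-solve, keeps $SA$ and $Sy$ for a random $S\in\R^{m\times n}$ and minimizes $\norm{SAx-Sy}$.

Sridhar, Pilanci and \"Ozg\"ur \cite{spo} treated this as an estimation problem in which all the randomness comes from the sketch, and asked for its limits with explicit constants. For Gaussian $S$, they showed that the expected relative error $d/(m-d-1)$ of sketch-and-solve is optimal among unbiased estimators. So about $d(1+1/\eps)$ rows are needed. They also showed that James-Stein shrinkage helps when the SNR
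\[
\rho(A,y)=\norm{Ax_{LS}}^2/\norm{y^\perp}^2
\]
is bounded.

These results, and the sharp results that followed them, take for granted that the summary is a linear projection. They do not say whether a different kind of summary could be smaller. Counting real numbers cannot settle this, because a nonlinear map can pack any amount of data into one number. One has to count bits, and in bits only orders of magnitude have been known. In this paper we find the exact asymptotic answers.

\subsection{Our Contributions}
Our first result concerns one-pass algorithms that see $A$ and $y$ only through additive updates to their entries. Define
\begin{equation}\label{eq:meps}
m_\eps=d+\frac{d(n-d)}{d+\eps(n-d)},
\end{equation}
which tends to $d(1+1/\eps)$ as $n\to\infty$. Suppose the entries are $L$-bit integers with $L/\log n\to\infty$, and the failure probability tends to zero, but not exponentially fast in $d$. We prove that the optimal memory is
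\[
(1+o(1))\,m_\eps\,d\,L\quad\text{bits}
\]
(Corollary \ref{cor:stream}). This is exactly the space taken by a random orthonormal sketch with $m_\eps$ rows. The lower bound holds for all algorithms. It uses only short streams and well-conditioned matrices.

Our second result is exact at every SNR. Here $y$ is compressed by an encoder that does not know $A$, and the decoder does know $A$. This is the situation when labels and features are held by different parties, or when responses are stored before the features are chosen. For $0<\eps<\rho$, let
\begin{equation}\label{eq:R}
R(\eps,\rho)=\frac{1+\eps}{2}\left[\Big(1+\frac1\eps\Big)\log\frac{1+\rho}{1+\eps}-\log\frac\rho\eps+\frac1\eps-\frac1\rho\right].
\end{equation}
When $n/d\to\infty$, we prove that $(R(\eps,\rho)+o(1))\,d$ nats are necessary and sufficient for expected relative error $\eps$ on every problem of SNR at most $\rho$ (Corollary \ref{cor:rd}). This is one case of a formula for the cost of a whole curve of error against SNR (Theorems \ref{thm:lower} and \ref{thm:upper}).

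The optimal code has many layers. The decoder uses its current least squares fit to recognize the next layer, continues for as long as it can, and then applies James-Stein shrinkage. In this model, then, shrinkage is part of a scheme that attains the information-theoretic limit, with no assumption on the conditioning of $A$. The main step in the converse is a matrix form of the van Trees inequality (Lemma \ref{lem:key}). It shows that a message which helps to estimate $x_{LS}$ must also carry a definite amount of information about $A$, although the encoder never saw $A$.

\subsection{Previous Works}
Sketch-and-solve with oblivious projections goes back to Sarl\'os \cite{sarlos}. Lower bounds for estimators based on $(SA,Sy)$ appear in \cite{pw,spo,bp}, and asymptotic error formulas in \cite{dl}. Dicker \cite{dicker} computed the prediction risk of James-Stein estimators under Gaussian design. Recently, Epperly and Webber \cite{ew} proved that a random orthonormal $S$ is minimax optimal for sketch-and-solve. Their result optimizes $S$ within a fixed algorithm, while ours optimizes over all algorithms.

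The closest result in bits is by Clarkson and Woodruff \cite{cw}. They proved that streaming regression with $O(\log nd)$-bit entries takes $\Theta(d^2\eps^{-1}\log nd)$ bits, with unspecified constants. General reductions from streaming algorithms to linear sketches \cite{lnw,lifting} also lose at least constant factors. We borrow from \cite{cw} the idea of placing independent instances at geometrically spaced scales. Each of our instances is a version of the set query problem studied by Price \cite{price}, for which we need a sharp information bound. Interactive protocols for regression are studied in \cite{llw}.

Our second model is a source coding problem with side information \cite{wz} whose quality is unknown to the encoder \cite{hb}. The classical formulas do not apply, because the dependence between $y$ and $A$ passes through an unknown vector whose dimension is comparable to the message length. When the SNR is known, our formula takes the form of Oohama's rate for the Gaussian CEO problem \cite{oohama}. Exact rate-distortion results for matrix multiplication are given in \cite{op}.

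Each layer of our code uses two ideas from distributed correlation estimation. One is to describe an unusually large Gaussian sample \cite{hs}, and the other is to shorten its index by binning \cite{hlps}. The superposition of many small codebooks is as in sparse regression codes \cite{vtb}. Combining the van Trees inequality \cite{gl} with a bound of Fisher information by mutual information follows Barnes and \"Ozg\"ur \cite{bo}. That combination accounts for the last of the three terms in our formula \eqref{eq:rate}. Revealing a small random part of the signal in order to control overlaps is the pinning method \cite{montanari}.

\subsection{Organization}
Section \ref{sec:background} defines the two models and collects standard tools. Section \ref{sec:lower} states the lower bounds. Section \ref{sec:upper} describes the code, states the upper bounds and matches them to the lower bounds. Section \ref{sec:conclusion} discusses what remains open. All proofs are in Section \ref{sec:proofs}.

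\section{Background}\label{sec:background}
Logarithms are natural unless a base is shown, so $k$ bits are $k\log2$ nats. We write $\norm{\cdot}$ for the Euclidean or operator norm, and $P=AA^\dagger$ for the projection onto the range of $A$. Algorithms have free access to a random seed $\omega$ that is independent of the data.

\subsection{Two Models of a Sketch}
\textbf{Streaming.} The matrix $[A\ y]$ starts at zero. Each update adds an integer to one entry. All updates, and all entries at all times, are at most $2^L$ in absolute value, and the final $A$ has rank $d$. An \emph{$(\eps,\delta)$-algorithm with $k$ bits} reads the stream once and keeps one of $2^k$ states between updates. For every such stream, its output satisfies
\[
\Prob\left(\norm{A(\widetilde x-x_{LS})}^2\le\eps\norm{y^\perp}^2\right)\ge1-\delta .
\]
Computation is unrestricted. Asymptotic statements in this model refer to any sequence of parameters with
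\begin{equation}\label{eq:regime}
d\to\infty,\qquad n\ge2d,\qquad 1/n\le\eps\le n,\qquad L/\log n\to\infty .
\end{equation}

\textbf{Response sketches.} The norm of $y$ is a single scalar, so we set it aside and take $\norm y=1$. A \emph{$k$-bit response sketch} consists of an encoder $M=f(y,\omega)\in\{0,1\}^k$ and a decoder $\widetilde x=g(M,A,\omega)$. Both are arbitrary measurable maps. It is convenient to measure the signal by
\[
\alpha=\alpha(A,y)=\norm{Ax_{LS}}^2 .
\]
Then $\norm{y^\perp}^2=1-\alpha$ and $\rho(A,y)=\alpha/(1-\alpha)$.

\subsection{Random Orthonormal Sketches}
The number $m_\eps$ comes from the following distribution. Its mean was computed in \cite{ew}. We include a proof because we need its tails.

\begin{lemma}\label{lem:haar}
Let $d<m<n$, let $S\in\R^{m\times n}$ be uniformly distributed among matrices with orthonormal rows, and let $\widehat x=(SA)^\dagger Sy$. Then
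\[
\norm{A(\widehat x-x_{LS})}^2\ \overset{\text{law}}{=}\ \frac{\chi^2_d}{\chi^2_{m-d+1}}\cdot\mathrm{Beta}\Big(\frac{n-m}2,\frac{m-d}2\Big)\cdot\norm{y^\perp}^2 ,
\]
where the three random variables on the right are independent.
\end{lemma}
The typical relative error is thus $\frac{d(n-m)}{(m-d)(n-d)}$, and this equals $\eps$ at $m=m_\eps$.

\subsection{James-Stein Risk Curves}
Suppose that $Ax_{LS}$ is observed in isotropic Gaussian noise of total variance $1/v$ within the range of $A$. For large $d$, the James-Stein estimator \cite{js} then has error close to $\alpha/(1+\alpha v)$. We describe a target error by the precision $v$ that it calls for.

A \emph{profile} is a continuous nondecreasing function $u:[\alpha_-,\alpha_+]\to[0,\infty)$, where $0\le\alpha_-<\alpha_+<1$. Write $u_+=u(\alpha_+)$. A sequence of response sketches with $d\to\infty$ \emph{achieves} $u$ if
\begin{equation}\label{eq:achieve}
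\E\norm{A(\widetilde x-x_{LS})}^2\le\frac{\alpha}{1+\alpha u(\alpha)}+o(1)
\end{equation}
uniformly over all $(A,y)$ with $\alpha=\alpha(A,y)\in[\alpha_-,\alpha_+]$. The expectation is over $\omega$ only. The cost of a profile will turn out to be
\begin{equation}\label{eq:rate}
\Rate[u]=\frac12\left[\int_{\alpha_-}^{\alpha_+}\frac{\alpha u(\alpha)^2}{1+\alpha u(\alpha)}\,d\alpha+\log(1+\alpha_+u_+)+(1-\alpha_+)u_+\right].
\end{equation}
The lower bound produces this expression. The code produces the following one.

\begin{lemma}\label{lem:dual}
Let $\phi(\alpha,v)=\alpha^2v/(1+\alpha v)$. For $0\le v\le u_+$, let $a(v)=\min\{\alpha:u(\alpha)\ge v\}$ and $c(v)=\phi(a(v),v)$. Then $c$ is nondecreasing, $c(v)\le\min(1,v)$, and
\[
\Rate[u]=\frac12\int_0^{u_+}(1-c(v))\,dv .
\]
\end{lemma}

\subsection{Information Inequalities}
We use four standard facts. See \cite{polywu} for the first three and \cite{gsv} for the fourth.
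\begin{enumerate}
\item[(I1)] (Donsker-Varadhan) $D(\mu\|\mu_0)\ge\E_\mu F-\log\E_{\mu_0}\exp F$.
\item[(I2)] If $G$ is a standard Gaussian vector and $W$ is arbitrary, then $I(G;W)\ge\frac12\E\norm{\E[G\mid W]}^2$. This is (I1) with linear $F$.
\item[(I3)] (Fano) Let $X$ be independent of $W$, and let $X$ lie in any fixed ball of radius $r$ with probability at most $p\le 1$. If some function of $(M,W)$ is within $r$ of $X$ with probability at least $1-\delta$, then $I(M;X\mid W)\ge(1-\delta)\log(1/p)-\log2$.
\item[(I4)] (I-MMSE) If $\E\norm X^2<\infty$ and $Z^\lambda=X+\lambda^{-1/2}G$ with $G$ standard Gaussian and independent of $X$, then $I(X;Z^{\lambda_1})=\frac12\int_0^{\lambda_1}\E\norm{X-\E[X\mid Z^\lambda]}^2\,d\lambda$.
\end{enumerate}

\section{Lower Bounds for Arbitrary Sketches}\label{sec:lower}

\subsection{Lower Bound for Streaming Algorithms}
\begin{theorem}\label{thm:streamlower}
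In the regime \eqref{eq:regime}, every $(\eps,\delta)$-algorithm with $k$ bits satisfies
\[
k\ge\big(1-5\sqrt\delta-o(1)\big)\,m_\eps\,d\,L .
\]
This holds even if the stream has at most $2n(d+1)$ updates and the final $A$ has condition number $1+o(1)$.
\end{theorem}
The proof cuts the stream at one point, so it also bounds one-way communication between two parties who hold additive shares of $[A\ y]$. It shows that the memory must contain $m_\eps$ bits for each column of $A$ and each binary scale. Of these, $d$ bits are needed to locate the solution and $m_\eps-d$ bits are needed to average out the residual.

\subsection{Lower Bound at Finite SNR}
\begin{theorem}\label{thm:lower}
Let $d\to\infty$ and $n/d\to\infty$. If a sequence of $k$-bit response sketches achieves the profile $u$, then
\[
k\log 2\ge(\Rate[u]-o(1))\,d .
\]
\end{theorem}
The proof confronts a single message with a sequence of Gaussian matrices that explain more and more of $y$, and adds up the information used at each step. Each step is controlled by the next lemma.

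\begin{lemma}\label{lem:key}
Fix $\alpha,q_0\in(0,1)$ and $C>0$, and let $d\to\infty$ with $n$ arbitrary. Let $A\in\R^{n\times d}$ and $w\in\R^n$ be standard Gaussian, let $\xi$ be uniform on the unit sphere of $\R^d$, and let $Q$ be a uniformly random orthogonal projection of rank $b=\lfloor\sqrt d\rfloor$ in $\R^d$. Assume that these and $\omega$ are independent. Put
\[
Y=\sqrt\alpha\,A\xi+\sqrt{1-\alpha}\,w,\qquad s=\sqrt{\alpha/(1-\alpha)}\;w .
\]
Let $M$ be a function of $(Y,\omega)$ with at most $\exp(Cd)$ values. Suppose that a unit vector $\widehat\xi=\widehat\xi(M,A,\omega)$ satisfies $\E\ip{\widehat\xi}{\xi}^2\ge q_0-o(1)$. Then, with $\G=(M,A,\omega,Q,Q\xi)$,
\begin{align}
\E\norm{\E[s\mid\G]}^2&\ge\Big(\frac{q_0}{1-q_0}-o(1)\Big)d,\label{eq:keya}\\
\E\norm{\E[s\xi^T\mid\G]}_F^2&\ge\Big(\frac{q_0^2}{1-q_0}-o(1)\Big)d .\label{eq:keyb}
\end{align}
\end{lemma}
The vector $s$ is the score of $Y$ with respect to $A\xi$, so \eqref{eq:keya} is a van Trees inequality. The matrix $s\xi^T$ is the score with respect to $A$. Inequality \eqref{eq:keyb} is what produces the integral in \eqref{eq:rate}.

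\section{Optimal Sketches}\label{sec:upper}

\subsection{A Layered James-Stein Code}
Fix a profile $u$ with $u_+>0$. (If $u_+=0$, the estimate $\widetilde x=0$ achieves $u$ with no bits.) Fix $\beta\in(0,1)$. With $c$ as in Lemma \ref{lem:dual}, set
\[
T=\frac{2\sqrt{\log d}}{\beta},\quad N=\lceil d\exp(T^2/2)\rceil,\quad J=\Big\lfloor\frac{du_+}{T^2}\Big\rfloor,\quad v_j=\frac{jT^2}d,\quad \tau_j=\big(\sqrt{c(v_j)}-2\beta\big)_+ .
\]
For each layer $j\le J$, the seed contains independent codewords $g_{j,1},\dots,g_{j,N}\sim\N(0,I_n)$. It also contains an independent, uniformly random hash function from $\{1,\dots,N\}$ to strings of length
\[
k_j=\big\lceil\log_2\big(d^2N\exp(-\tau_j^2T^2/2)\big)\big\rceil .
\]

\textbf{Encoder.} In layer $j$, let $i_j$ be the first index $i$ with $\ip{g_{j,i}}{y}\in[T,T+1]$, or $1$ if there is none. Send $i_j$ if $\tau_j=0$, and send only its hash if $\tau_j>0$. For large $d$ we have $\tau_1=0$.

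\textbf{Decoder.} Process the layers in order. After recovering $j$ of them, compute
\begin{equation}\label{eq:fit}
\widehat x_j=A^\dagger\Big(\frac1{jT}\sum_{l\le j}g_{l,i_l}\Big),\qquad e_j=\frac{A\widehat x_j}{\norm{A\widehat x_j}} .
\end{equation}
To recover a hashed layer $j$, list the indices $i$ that have the received hash and satisfy $\ip{g_{j,i}}{e_{j-1}}\ge\tau_jT$. If the list has exactly one element, accept it. Otherwise stop. With $j$ the last layer recovered, output
\begin{equation}\label{eq:shrink}
\widetilde x=\Big(1-\frac1{v_j\norm{A\widehat x_j}^2}\Big)_+\widehat x_j .
\end{equation}
There are two safeguards. If $v_j<d^{-1/6}$, output $0$. If $\norm{A\widetilde x}>1$, rescale $\widetilde x$ so that $\norm{A\widetilde x}=1$.

Neither party knows the SNR. When it is higher, the fitted direction $e_j$ is better aligned with $y$, and the decoder gets through more layers.

\subsection{Upper Bounds}
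\begin{theorem}\label{thm:upper}
As $d\to\infty$, the layered code achieves the profile $u$, uniformly in $n>d$. For large $d$ its length satisfies
\[
k\log2\le(\Rate[u]+3\beta u_+)\,d .
\]
Encoding and decoding take $n\,d^{O(1/\beta^2)}$ arithmetic operations.
\end{theorem}

In the streaming model no new algorithm is needed.

\begin{theorem}\label{thm:streamupper}
Fix $\eta\in(0,1)$. In the regime \eqref{eq:regime}, there is an $(\eps,\exp(-\Omega_\eta(d)))$-algorithm with $(1+\eta+o(1))\,m_\eps dL$ bits. It is sketch-and-solve with a rounded random orthonormal matrix.
\end{theorem}

\subsection{Matching the Upper and Lower Bounds}
Theorems \ref{thm:streamlower} and \ref{thm:streamupper}, with $\eta\downarrow0$, give the first main result.

\begin{corollary}\label{cor:stream}
In the regime \eqref{eq:regime}, let $\delta\to0$ with $\log(1/\delta)=o(d)$. The least memory of an $(\eps,\delta)$-algorithm is $(1+o(1))\,m_\eps dL$ bits. If also $\eps n/d\to\infty$, it is $(1+o(1))\,d^2(1+1/\eps)L$ bits.
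\end{corollary}

Theorems \ref{thm:lower} and \ref{thm:upper} show that every profile $u$ costs exactly $\Rate[u]$ nats per unknown. The case of constant relative error is the second main result.

\begin{corollary}\label{cor:rd}
Fix $0<\eps<\rho$. Let $k^*$ be the least length of a response sketch such that
\[
\E\norm{A(\widetilde x-x_{LS})}^2\le\eps\norm{y^\perp}^2\quad\text{whenever }\rho(A,y)\le\rho .
\]
If $d\to\infty$ and $n/d\to\infty$, then $(k^*\log2)/d\to R(\eps,\rho)$, with $R$ given by \eqref{eq:R}.
\end{corollary}

The two corollaries agree at high SNR. As $\rho\to\infty$,
\[
d\,R(\eps,\rho)=d\Big(1+\frac1\eps\Big)\log\sqrt\rho+O_\eps(d).
\]
This is the cost of $d(1+1/\eps)$ numbers, each recorded to the precision of the residual. So the Gaussian sketch size from \cite{spo} is the high-SNR slope of the rate-distortion function.

The formula also measures the price of not knowing the SNR. If the SNR is known to lie in a small interval around $\rho$, the integral in \eqref{eq:rate} vanishes as the interval shrinks. The cost then tends to
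\[
R_{\mathrm{known}}(\eps,\rho)=\frac12\Big[\log\frac\rho\eps+\frac1\eps-\frac1\rho\Big].
\]
As $\eps\to0$, the ratio $R/R_{\mathrm{known}}$ tends to $1+\log(1+\rho)$. For $\eps=0.1$, the two formulas give the following numbers of bits per unknown.
\begin{center}
\begin{tabular}{l|ccc}
 & $\rho=1$ & $\rho=10$ & $\rho=100$\\\hline
SNR at most $\rho$ & 10.5 & 24.3 & 41.9\\
SNR known to be close to $\rho$ & 8.2 & 10.5 & 12.2
\end{tabular}
\end{center}

\section{Conclusion and Further Directions}\label{sec:conclusion}
The estimation view of sketching gives exact constants even when the sketch is an arbitrary function of the data. In streams with high-precision entries, random projection is optimal among all algorithms. For response sketches at finite SNR, the limit is an explicit rate-distortion function, and layered coding with shrinkage attains it.

Our results leave three cases open. First, the finite-SNR formula assumes that the decoder knows $A$. When $A$ is also compressed, we have the exact constant only for $L\gg\log n$. Second, the converse in Theorem \ref{thm:lower} needs $n/d\to\infty$, although the code works for every $n$. Third, for a fixed failure probability $\delta$, the streaming bounds differ by the factor $1-5\sqrt\delta$. It would also be useful to approach $\Rate[u]$ with a running time whose exponent does not grow as the gap closes.

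\section{Proofs}\label{sec:proofs}

\subsection{Proof of Lemma \ref{lem:haar}}
By invariance, take $A=\binom{I_d}{0}$ and $y=\binom{x_{LS}}{r}$. Write $S=(GG^T)^{-1/2}G$ with $G$ standard Gaussian. Then
\[
\norm{S(y-Ax)}=\min\{\norm v:Gv=G(y-Ax)\}.
\]
Multiply $G$ on the left by an orthogonal matrix that depends only on its first $d$ columns, so that it becomes $\left(\begin{smallmatrix}F&H\\0&K\end{smallmatrix}\right)$. The three blocks are independent, $H$ and $K$ are standard Gaussian, and $F^TF$ is a $d\times d$ Wishart matrix with $m$ degrees of freedom. The constraints on $v=(v_1,v_2)$ are
\[
Fv_1+Hv_2=F(x_{LS}-x)+Hr,\qquad Kv_2=Kr .
\]
Minimizing $\norm v$ over both $x$ and $v$ gives $v_1=0$ and $v_2=K^\dagger Kr$. Hence $\widehat x-x_{LS}=F^{-1}Hr'$, where $r'=(I-K^\dagger K)r$.

The ratio $\norm{r'}^2/\norm r^2$ has the stated beta law. Given $F$ and $K$, the vector $g=Hr'/\norm{r'}$ is standard Gaussian. Finally, $\norm{F^{-1}g}^2$ has the same law as $g^T(F^TF)^{-1}g$, which is Hotelling's $\chi^2_d/\chi^2_{m-d+1}$. \done

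\subsection{Proof of Lemma \ref{lem:dual}}
The function $\phi(\alpha,v)=\alpha-\alpha/(1+\alpha v)$ is nondecreasing in both arguments and is at most $\min(1,v)$. This gives the claims about $c$. Next,
\[
\int_0^{u_+}(1-\phi(\alpha_+,v))\,dv=(1-\alpha_+)u_++\log(1+\alpha_+u_+).
\]
We have $\partial_\alpha\phi=1-(1+\alpha v)^{-2}$, and $\alpha\ge a(v)$ if and only if $v\le u(\alpha)$. By Fubini's theorem,
\[
\int_0^{u_+}(\phi(\alpha_+,v)-c(v))\,dv=\int_{\alpha_-}^{\alpha_+}\!\int_0^{u(\alpha)}\!\Big(1-\frac1{(1+\alpha v)^2}\Big)dv\,d\alpha=\int_{\alpha_-}^{\alpha_+}\frac{\alpha u(\alpha)^2}{1+\alpha u(\alpha)}\,d\alpha .
\]
Add the two identities. \done

\subsection{Proof of Theorem \ref{thm:streamlower}}
We may assume $\delta\le1/25$. Put
\[
\sigma=2^{\lceil\sqrt{L\log_2n}\rceil},\qquad\Gamma=n\sigma,\qquad K=\Big\lfloor\frac{L-1}{\log_2\Gamma}\Big\rfloor-2,\qquad H=\Gamma^{K+2}.
\]
By \eqref{eq:regime}, we have $\log n=o(\log\sigma)$ and $K\log_2\sigma=(1-o(1))L$. Also $2H\le2^L$. For a real vector $X$, let $\overline X$ be the result of rounding each coordinate to the nearest integer and clipping it to $[-\Gamma,\Gamma]$.

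\textbf{Step 1: the first half of the stream.} Let $X^{j\ell}\sim\N(0,\sigma^2I_n)$ be independent for $1\le j\le d$ and $0\le\ell<K$. Using one update per entry, load into $A$ the matrix $E$ whose $j$th column is $\sum_\ell\Gamma^\ell\overline{X^{j\ell}}$. Its entries are at most $2\Gamma^K$ in absolute value. Let $M$ be the memory state at this point. By the chain rule and independence,
\begin{equation}\label{eq:directsum}
k\log2\ge\sum_{j,\ell}I\big(M;X^{j\ell}\mid\omega,(X^{j\ell'})_{\ell'>\ell}\big).
\end{equation}
Fix $(j,\ell)$. Write $X=X^{j\ell}$ and $W=(\omega,(X^{j\ell'})_{\ell'>\ell})$. It suffices to prove, uniformly in $(j,\ell)$, that
\begin{equation}\label{eq:oneblock}
I(M;X\mid W)\ge(1-5\sqrt\delta-o(1))\,m_\eps\log\sigma .
\end{equation}

\textbf{Step 2: the state answers set queries.} Let $\lambda_0=n^4/\sigma^2$ and $\lambda_1=n^{-2}$. Let $Z^\lambda=X+\lambda^{-1/2}G$, with $G$ standard Gaussian and independent of everything else. We claim that for each $\lambda\in[\lambda_0,\lambda_1]$ and each set $B$ of $d$ coordinates, there is a function $\widehat X_B$ of $(M,W,Z^\lambda_{B^c})$ such that
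\begin{equation}\label{eq:query}
\Prob\Big(\norm{\widehat X_B-X_B}^2\le\eps'(n-d)/\lambda\Big)\ge1-\delta' .
\end{equation}
Here $\eps'=(1+o(1))\eps$ and $0<\delta'=\delta+o(1)$ do not depend on $\lambda,B,j,\ell$.

To see this, continue the stream from the state $M$. From column $j$, subtract the terms with $\ell'>\ell$, and subtract $\Gamma^\ell\overline{Z^\lambda}$ on the coordinates outside $B$. Call the resulting matrix $E'$, and write its $j$th column as $\Gamma^\ell v$. The entries of $E'$ are bounded by $4\Gamma^K$, and those of $v$ by $4\Gamma$. The terms with $\ell'<\ell$ contribute at most $2$ to each coordinate of $v$. With probability $1-o(1)$, neither $X$ nor $Z^\lambda$ is clipped, and then
\begin{equation}\label{eq:vclose}
|v_i-X_i|\le3\quad(i\in B),\qquad|v_i+\lambda^{-1/2}G_i|\le3\quad(i\notin B).
\end{equation}

Let $I_B\in\R^{n\times d}$ consist of the columns of the identity indexed by $B$, and let $\mathbf 1_j$ be the $j$th basis vector of $\R^d$. End the stream at
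\[
A=HI_B+E',\qquad y=HI_B\mathbf 1_j=A\mathbf 1_j-\Gamma^\ell v .
\]
The whole continuation can be made with one update per entry, and it depends only on $B$, $Z^\lambda_{B^c}$ and the higher blocks. Write $A/H=I_B+\Delta$. Then $\norm\Delta\le4n/\Gamma^2=o(1)$, and $\norm\Delta\norm v\le1$ for large $d$. So the stream is always valid, and $A$ has condition number $1+o(1)$.

Let $\widetilde x$ be the output of the algorithm, and set $\widehat X_B=\Gamma^{-\ell}H(\mathbf 1_j-\widetilde x)$. We have $A(\mathbf 1_j-x_{LS})=\Gamma^\ell Pv$ and $y^\perp=-\Gamma^\ell(I-P)v$. So with probability at least $1-\delta$,
\[
\norm{(I_B+\Delta)\widehat X_B-Pv}\le\sqrt\eps\,\norm{(I-P)v}.
\]
Let $v'$ be $v$ with the coordinates in $B$ set to zero, so that $v=(I_B+\Delta)v_B+v'-\Delta v_B$. Since $I_B^Tv'=0$, we have $\norm{Pv'}\le\norm{\Delta^Tv'}/(1-\norm\Delta)\le2$. Hence $\norm{Pv-(I_B+\Delta)v_B}\le3$ and $\norm{(I-P)v}\le\norm{v'}+1$. It follows that
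\[
(1-\norm\Delta)\norm{\widehat X_B-v_B}\le\sqrt\eps\,(\norm{v'}+1)+3 .
\]
By \eqref{eq:vclose} and $\lambda^{-1/2}\ge n$, we have $\norm{v'}+1\le(1+o(1))\sqrt{(n-d)/\lambda}$ with probability $1-o(1)$. The remaining additive errors are $O(\sqrt d)$. They are negligible because $\sqrt{\eps(n-d)/\lambda}\ge n/\sqrt2$. This proves \eqref{eq:query}.

\textbf{Step 3: the cost of locating the solution.} Let $C$ be a set of $d-1$ coordinates. By data processing and the chain rule,
\begin{equation}\label{eq:split}
I(M;X\mid W)\ge I(M;Z^{\lambda_1}_{C^c}\mid W)+I(M;X_C\mid W,Z^{\lambda_1}_{C^c}).
\end{equation}
Apply \eqref{eq:query} with $\lambda=\lambda_1$ and any $B\supset C$. It locates $X_C$ within distance $2n^2$ with probability at least $1-\delta'$. A ball of that radius has probability at most $(2n^2/\sigma)^{d-1}$, and $X_C$ is independent of $(W,Z^{\lambda_1}_{C^c})$. By (I3), the second term in \eqref{eq:split} is at least $(1-\delta-o(1))\,d\log\sigma$.

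\textbf{Step 4: the cost of averaging the residual.} The first term in \eqref{eq:split} equals
\[
I(X_{C^c};Z^{\lambda_1}_{C^c})-I(X_{C^c};Z^{\lambda_1}_{C^c}\mid M,W).
\]
Apply (I4) to both parts. By orthogonality of conditional expectations, the difference is
\begin{equation}\label{eq:immse}
\frac12\int_0^{\lambda_1}\sum_{i\notin C}\E\big(\E[D_i\mid M,W,Z^\lambda_{C^c}]\big)^2d\lambda,\qquad D_i=X_i-\E[X_i\mid Z_i^\lambda]=\frac{\sigma^{-2}X_i-\sqrt\lambda\,G_i}{\lambda+\sigma^{-2}} .
\end{equation}

We bound the average of this over $C$. Fix $\lambda\in[\lambda_0,\lambda_1]$. Choose $C$ uniformly, choose $i\notin C$ uniformly, and include these choices in all expectations below. Put $B=C\cup\{i\}$. Given $B$, the index $i$ is uniform in $B$. Let $\mathcal S$ be the event in \eqref{eq:query}, and set
\[
U=\sqrt\lambda\,\big((\widehat X_B)_i-X_i\big),\qquad\nu^2=1+\eps'(n-d)/d\le2n^2 .
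\]
The estimator $\widehat X_B$ does not use $Z^\lambda_B$. So $G_i$ is independent of $(U,\mathcal S)$, and $\E[(U-G_i)^2;\mathcal S]\le\nu^2$.

Let $\psi$ be $U-G_i$ clipped to $[-\nu\delta'^{-1/4},\nu\delta'^{-1/4}]$. Since $U-G_i=\sqrt\lambda((\widehat X_B)_i-Z_i^\lambda)$, the variable $\psi$ is a function of $(C,i,M,W,Z^\lambda_{C^c})$. Splitting according to $\mathcal S$ gives $\E\psi^2\le\nu^2(1+\sqrt{\delta'})$. Gaussian integration by parts and Markov's inequality give
\[
-\E[G_i\psi]=\Prob\big(|U-G_i|<\nu\delta'^{-1/4}\big)\ge1-\delta'-\sqrt{\delta'}\ge1-2\sqrt{\delta'} .
\]
Also $\sigma^{-2}|\E[X_i\psi]|\le2n/\sigma=o(\sqrt\lambda)$ and $\sigma^{-2}=o(\lambda)$. Therefore
\[
\E[D_i\psi]\ge(1-2\sqrt{\delta'}-o(1))/\sqrt\lambda .
\]
By Cauchy-Schwarz and the inequality $(1-2t)^2/(1+t)\ge1-5t$,
\[
\E\big(\E[D_i\mid C,i,M,W,Z^\lambda_{C^c}]\big)^2\ge\frac{(\E[D_i\psi])^2}{\E\psi^2}\ge\frac{1-5\sqrt\delta-o(1)}{\lambda\nu^2}.
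\]
Integrate over $[\lambda_0,\lambda_1]$. The average of \eqref{eq:immse} over $C$ is at least
\[
(1-5\sqrt\delta-o(1))\,\frac{n-d+1}{\nu^2}\,\log\frac\sigma{n^3}=(1-5\sqrt\delta-o(1))(m_\eps-d)\log\sigma .
\]
Together with Step 3, this proves \eqref{eq:oneblock}. Summing the $dK$ terms of \eqref{eq:directsum} proves the theorem. \done

\subsection{Proof of Lemma \ref{lem:key}}
Let $\kappa=\ip{\widehat\xi}\xi$ and $q=\E\kappa^2$. Define
\[
z=\sqrt{d/b}\;Q\xi,\qquad p=\sqrt{d/b}\;Q\widehat\xi,\qquad\widehat\kappa=\ip zp,\qquad h=\E[s\mid\G].
\]
All four are functions of $\G$. For a fixed unit vector $v$, the variable $(d/b)\norm{Qv}^2-1$ has $L^r$ norm $O_r(b^{-1/2})$ for every $r<\infty$. Since $Q$ is independent of $(\xi,\widehat\xi)$, polarization gives
\begin{equation}\label{eq:pin}
\norm z^2-1\to0,\qquad\norm p^2-1\to0,\qquad\widehat\kappa-\kappa\to0\qquad\text{in every }L^r .
\end{equation}

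\textbf{Step 1: integration by parts on the sphere.} Condition on $(Y,A,\omega,Q)$, which fixes $p$. The conditional density of $\xi$ with respect to the uniform measure is proportional to
\[
\pi(\xi)=\exp\Big(-\frac{\norm{Y-\sqrt\alpha A\xi}^2}{2(1-\alpha)}\Big),\qquad\text{and}\quad\nabla\log\pi=A^Ts .
\]
Consider the polynomial vector field on $\R^d$
\[
V(\xi)=\ip zp\big(\norm z^2p-\ip zp\,z\big).
\]
It lies in the range of $Q$ and is orthogonal to $z$, so it is orthogonal to $\xi$. Thus $\pi V$ is tangent to every sphere centered at the origin. By the divergence theorem on thin shells, $\operatorname{div}(\pi V)$ integrates to zero over the unit sphere. Direct differentiation gives
\[
\operatorname{div}V=\sqrt{d/b}\,\big(\norm z^2\norm p^2-b\,\widehat\kappa^2\big).
\]
Since $AV$ is a function of $\G$, we conclude from \eqref{eq:pin} that
\begin{equation}\label{eq:stein}
\E[h^TAV]=\E[s^TAV]=-\E\operatorname{div}V=\sqrt{db}\,(q+o(1)).
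\end{equation}

\textbf{Step 2: the vector $h$ does not depend on the relevant part of $A$.} Let $\Pi$ be the projection onto $\operatorname{range}(Q)\cap z^\perp$. It has rank $b-1$, it is a function of $(Q,z)$, and it satisfies $\Pi\xi=0$ and $\Pi V=V$.

Given $(Q,z)$, the Gaussian matrix $A\Pi$ is independent of $(A(I-\Pi),\xi,w,\omega)$. The latter tuple determines $M$ and $s$. Therefore
\[
h=\E[s\mid M,A(I-\Pi),\omega,Q,z],
\]
and $A\Pi$ is independent of $h$ given $(Q,z)$. So $\norm{\Pi A^Th}=\chi\norm h$, where $\chi^2$ has the $\chi^2_{b-1}$ law. (When $h=0$, define $\chi$ using a fixed unit vector in place of $h/\norm h$.)

We have $\norm V^2=\widehat\kappa^2\norm z^2(\norm z^2\norm p^2-\widehat\kappa^2)$. Define $\vartheta\ge0$ by
\[
\vartheta^2=\frac{\chi^2}b\,\norm z^2\big(\norm z^2\norm p^2-\widehat\kappa^2\big).
\]
Then \eqref{eq:stein} implies
\begin{equation}\label{eq:master}
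\sqrt d\,(q+o(1))\le\E\big[\norm h\,|\widehat\kappa|\,\vartheta\big].
\end{equation}
By \eqref{eq:pin} and H\"older's inequality, $\vartheta^2-(1-\kappa^2)\to0$ in every $L^r$. Hence
\[
\E\vartheta^2=1-q+o(1),\qquad\E[\widehat\kappa^2\vartheta^2]=\E[\kappa^2(1-\kappa^2)]+o(1)\le q(1-q)+o(1).
\]
Apply Cauchy-Schwarz to \eqref{eq:master} in two ways, and use $q\ge q_0-o(1)$. This gives
\begin{equation}\label{eq:twoways}
\E\norm h^2\ge\Big(\frac{q_0}{1-q_0}-o(1)\Big)d,\qquad\E\big[\widehat\kappa^2\norm h^2\big]\ge\Big(\frac{q_0^2}{1-q_0}-o(1)\Big)d .
\end{equation}
The first inequality is \eqref{eq:keya}.

\textbf{Step 3: the matrix score.} Since $\widehat\xi$ is a unit vector determined by $\G$,
\[
\norm{\E[s\xi^T\mid\G]}_F\ge\norm{\E[s\kappa\mid\G]}=\norm{\widehat\kappa h+h'},\qquad h'=\E[s(\kappa-\widehat\kappa)\mid\G].
\]
Let $v$ be the unit vector in the direction of $h'$, chosen arbitrarily if $h'=0$. It is a function of $\G$, so
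\[
\E\norm{h'}^2\le\E\big[\ip sv^2(\kappa-\widehat\kappa)^2\big]\le\big(\E\ip sv^4\big)^{1/2}\big(\E(\kappa-\widehat\kappa)^4\big)^{1/2}.
\]
The vector $s$ is independent of $(A,\omega,Q,Q\xi)$. Given these, $v$ takes at most $\exp(Cd)$ values, one for each value of $M$. So $|\ip sv|$ is bounded by the largest absolute value among $\exp(Cd)$ centered Gaussians of variance $\alpha/(1-\alpha)$, and $\E\ip sv^4=O(d^2)$. By \eqref{eq:pin}, $\E\norm{h'}^2=o(d)$. The second inequality in \eqref{eq:twoways} and the triangle inequality in $L^2$ now give \eqref{eq:keyb}. \done

\subsection{Proof of Theorem \ref{thm:lower}}
We may assume $k=O(d)$, by passing to a subsequence along which the claim would fail.

\textbf{Step 1: one response and many matrices.} Fix a grid $\alpha_-<\alpha_1<\dots<\alpha_r<\alpha_+$. Put $\alpha_0=0$ and $\Delta_i=\alpha_i-\alpha_{i-1}$. Let $G_1,\dots,G_r\in\R^{n\times d}$ and $w_r\in\R^n$ be standard Gaussian. Let $\xi$ and $Q$ be as in Lemma \ref{lem:key}, with all these variables and $\omega$ independent. Define
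\[
A_i=\frac1{\sqrt{\alpha_i}}\sum_{l\le i}\sqrt{\Delta_l}\,G_l,\qquad Y=\sqrt{\alpha_r}\,A_r\xi+\sqrt{1-\alpha_r}\,w_r .
\]
Each $A_i$ is standard Gaussian. For each $i$ we can write $Y=\sqrt{\alpha_i}A_i\xi+\sqrt{1-\alpha_i}\,w_i$, where $w_i$ is standard Gaussian and independent of $(G_1,\dots,G_i,\xi)$.

Let $y=Y/\norm Y$, $M=f(y,\omega)$ and $\widetilde x_i=g(M,A_i,\omega)$. Let $\widehat\xi_i$ be the unit vector in the direction of $\widetilde x_i$, chosen arbitrarily if $\widetilde x_i=0$.

\textbf{Step 2: each decoder estimates $\xi$.} Since $n/d\to\infty$, the following hold on an event of probability $1-o(1)$ that is independent of $\omega$: all singular values of $A_i/\sqrt n$ are $1+o(1)$, $\norm Y/\sqrt n=1+o(1)$, and $\norm{A_i^\dagger w_i}=o(1)$. On this event the problem $(A_i,y)$ satisfies
\[
\norm{\sqrt n\,x_{LS}-\sqrt{\alpha_i}\,\xi}=o(1),\qquad\alpha(A_i,y)=\alpha_i+o(1).
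\]
In particular, \eqref{eq:achieve} applies to it. Moreover,
\[
\sqrt{\alpha_i\big(1-\ip{\widehat\xi_i}\xi^2\big)}\le\norm{\sqrt n\,\widetilde x_i-\sqrt{\alpha_i}\,\xi}\le(1+o(1))\norm{A_i(\widetilde x_i-x_{LS})}+o(1).
\]
Off this event the left side is at most $1$. Square and take expectations, using the continuity of $u$. With $u_i=u(\alpha_i)$, we obtain
\begin{equation}\label{eq:overlap}
\E\ip{\widehat\xi_i}\xi^2\ge q_i-o(1),\qquad q_i=\frac{\alpha_iu_i}{1+\alpha_iu_i}.
\end{equation}
So Lemma \ref{lem:key} applies at each level $i$ with $q_0=q_i$. If $q_i=0$, its conclusions are trivial.

\textbf{Step 3: adding up the information.} Let $W=(\omega,Q,Q\xi)$ and $\G_i=(M,A_i,W)$. By the chain rule,
\begin{equation}\label{eq:chain}
k\log2\ge\sum_{i=1}^{r-1}I(M;G_{i+1}\mid W,G_{\le i})+I(M;\xi\mid W,G_{\le r})+I(M;w_r\mid W,G_{\le r},\xi).
\end{equation}
The three parts give the three terms of \eqref{eq:rate}.

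For the first part, $G_{i+1}$ is independent of $(W,G_{\le i})$. So the $i$th summand is at least $I(G_{i+1};\G_i)$. Gaussian conditioning gives
\[
\E[G_{i+1}\mid A_i,\xi,w_i,\omega,Q]=\sqrt{\frac{\Delta_{i+1}}{1-\alpha_i}}\;w_i\xi^T ,
\]
and the conditioning variables determine $\G_i$. By (I2) and \eqref{eq:keyb},
\[
I(G_{i+1};\G_i)\ge\frac{\Delta_{i+1}}{2\alpha_i}\Big(\frac{q_i^2}{1-q_i}-o(1)\Big)d=\frac d2\Big(\Delta_{i+1}\frac{\alpha_iu_i^2}{1+\alpha_iu_i}-o(1)\Big).
\]

For the second part, let $d'=d-b$ and $\xi'=(I-Q)\xi/\norm{(I-Q)\xi}$. Given $(W,G_{\le r})$, the vector $\xi'$ is uniform on the unit sphere of the $d'$-dimensional space $\ker Q$. For a unit vector $v$, put
\[
F_v=-\frac{d'-2}2\log\big(1-\ip v{\xi'}^2\big).
\]
The angle $\theta$ between $\xi'$ and a fixed direction in $\ker Q$ has density proportional to $\sin^{d'-2}\theta$. So under the uniform law, for every fixed $v$,
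\[
\E\exp F_v\le\frac{\pi}{\int_0^\pi\sin^{d'-2}\theta\,d\theta}=O(\sqrt d).
\]
Apply (I1) to the law of $\xi$ given $(M,W,G_{\le r})$, with $v=\widehat\xi_r$, and then use Jensen's inequality. Since $b=o(d)$, we have $\E\norm{\xi-\xi'}=o(1)$. With \eqref{eq:overlap}, this gives
\[
I(M;\xi\mid W,G_{\le r})\ge-\frac{d'-2}2\log\big(1-\E\ip{\widehat\xi_r}{\xi'}^2\big)-O(\log d)\ge\frac d2\big(\log(1+\alpha_ru_r)-o(1)\big).
\]

For the third part, $w_r$ is independent of $(W,G_{\le r},\xi)$. So this term is at least $I(w_r;\G_r)$. By (I2) and \eqref{eq:keya},
\[
I(w_r;\G_r)\ge\frac{1-\alpha_r}{2\alpha_r}\Big(\frac{q_r}{1-q_r}-o(1)\Big)d=\frac d2\big((1-\alpha_r)u_r-o(1)\big).
\]

Substituting into \eqref{eq:chain},
\[
\liminf\frac{k\log2}d\ge\frac12\left[\sum_{i=1}^{r-1}\Delta_{i+1}\frac{\alpha_iu_i^2}{1+\alpha_iu_i}+\log(1+\alpha_ru_r)+(1-\alpha_r)u_r\right].
\]
Refine the grid, with $\alpha_1\downarrow\alpha_-$ and $\alpha_r\uparrow\alpha_+$. The right side converges to $\Rate[u]$. \done

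\subsection{Proof of Theorem \ref{thm:upper}}
\textbf{Length and running time.} For large $d$, layer $j$ uses at most $(1-\tau_j^2)T^2/2+4\log d$ nats, whether or not it is hashed. We have $\tau_j^2\ge c(v_j)-4\beta$, and $c$ is nondecreasing. By Lemma \ref{lem:dual},
\[
k\log2\le\frac d2\int_0^{u_+}(1-c(v)+4\beta)\,dv+4J\log d\le d\big(\Rate[u]+2\beta u_++\beta^2u_+\big).
\]
The running time is $O(JNn+nd^2)$, and $N=\lceil d^{1+2/\beta^2}\rceil$.

For the rest of the proof, fix $(A,y)$ with $\alpha\in[\alpha_-,\alpha_+]$. All estimates are uniform in $n$, $A$ and $y$. Note that $J=O(d)$.

\textbf{The selected codewords.} Extend each codebook to an infinite independent sequence. Let $g_j^*$ be its first element whose inner product with $y$ lies in $[T,T+1]$. A standard normal variable falls in this interval with probability at least $\exp(-T^2/2)/(12T)$. So, except with probability $J\exp(-d/(12T))=o(1)$, the encoder selects $g_j^*$ in every layer. We can write
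\[
g_j^*=t_jy+(I-yy^T)\gamma_j,\qquad t_j\in[T,T+1],
\]
where the pairs $(t_j,\gamma_j)$ are independent and each $\gamma_j$ is standard Gaussian.

Define $\widehat x_j$ and $e_j$ for all $j\le J$ by using the $g_l^*$ in \eqref{eq:fit}, regardless of what the decoder does. Since $jT^2=dv_j$,
\[
A\widehat x_j=(1+O(1/T))\,Py+\frac{\zeta_j}{\sqrt{v_j}},\qquad\zeta_j=\frac1{\sqrt d}\,P(I-yy^T)\frac1{\sqrt j}\sum_{l\le j}\gamma_l .
\]
The projection $P$ has rank $d$. By Gaussian and chi-squared tail bounds, with probability $1-o(1)$ we have $\norm{\zeta_j}^2=1+O(d^{-1/3})$ and $\ip{\zeta_j}y=O(d^{-1/3})$ for all $j\le J$. On this event, for every $j$ with $v_j\ge d^{-1/6}$,
\begin{equation}\label{eq:state}
\norm{A\widehat x_j}^2=\alpha+\frac1{v_j}+o(1),\qquad\ip{A\widehat x_j}y=\alpha+o(1),\qquad\ip{e_j}y=\sqrt{\phi(\alpha,v_j)}+o(1).
\end{equation}
The last estimate uses $1/v_j\ge1/u_+$.

\textbf{No wrong index is listed.} The vector $e_{j-1}$ is independent of the codebook and the hash function of layer $j$. The expected number of indices $i\le N$ with $\ip{g_{j,i}}{e_{j-1}}\ge\tau_jT$ is at most $N\exp(-\tau_j^2T^2/2)$. Given the codebooks, each $i\ne i_j$ has the same hash as $i_j$ with probability $2^{-k_j}$. So a wrong index is listed in layer $j$ with probability at most $d^{-2}$. With probability $1-o(1)$, this happens in no layer.

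\textbf{The right index is listed while $v_j\le u(\alpha)$.} Let $j$ be a hashed layer with $v_j\le u(\alpha)$. Then $a(v_j)\le\alpha$. Also $v_j\ge c(v_j)>4\beta^2$, so \eqref{eq:state} applies at $j-1$. Since $v_j-v_{j-1}=o(1)$, for large $d$ we get
\[
\ip{e_{j-1}}y\ge\sqrt{c(v_j)}-o(1)\ge\tau_j+\beta .
\]
Now $\ip{g_j^*}{e_{j-1}}=t_j\ip y{e_{j-1}}+\ip{\gamma_j}{(I-yy^T)e_{j-1}}$. Given $e_{j-1}$, the last term is a centered Gaussian of variance at most $1$. It is below $-\beta T$ with probability at most $\exp(-\beta^2T^2/2)=d^{-2}$. So with probability $1-o(1)$, the right index is listed in all these layers.

\textbf{The error.} On the intersection of the events above, induction on $j$ shows that the decoder accepts only correct indices. It ends at a layer $j$ with $v_j\ge u(\alpha)-T^2/d$. If $v_j<d^{-1/6}$, the output is $0$ and the error is $\alpha=\alpha/(1+\alpha v_j)+o(1)$. Otherwise, by \eqref{eq:state}, the factor in \eqref{eq:shrink} equals $(\alpha+o(1))/\norm{A\widehat x_j}^2$. Then
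\[
\norm{A\widetilde x-Py}^2=\alpha-\frac{\alpha^2+o(1)}{\norm{A\widehat x_j}^2}=\frac\alpha{1+\alpha v_j}+o(1).
\]
In both cases the error is at most $\alpha/(1+\alpha u(\alpha))+o(1)$.

The final rescaling projects $A\widetilde x$ onto the unit ball, which contains $Py=Ax_{LS}$. It cannot increase the error, and it bounds the error by $4$ on the remaining event of probability $o(1)$. This proves \eqref{eq:achieve}. \done

\subsection{Proof of Theorem \ref{thm:streamupper}}
Let $m=\lceil(1+\eta)m_\eps\rceil$. If $m\ge n$, store $[A\ y]$ itself. Otherwise, both $m-d$ and $n-m_\eps$ are at least $\eta d$, and $m-d\ge(1+\eta)(m_\eps-d)$.

Let $S$ be as in Lemma \ref{lem:haar}. Write the beta variable there as a ratio $\chi^2_{n-m}/\chi^2_{n-d}$, and apply tail bounds to the four chi-squared variables. Except with probability $\exp(-\Omega_\eta(d))$, the relative error is at most
\begin{equation}\label{eq:haarerr}
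\Big(1+\frac\eta2\Big)\frac{d(n-m_\eps)}{(m-d)(n-d)}\le\frac{1+\eta/2}{1+\eta}\,\eps .
\end{equation}

Let $U$ be an orthonormal basis of the range of $A$, and write $S=(GG^T)^{-1/2}G$ with $G$ standard Gaussian. By the standard bounds on Gaussian singular values, $\sigma_{\min}(GU)=\Omega_\eta(\sqrt d)$ and $\norm G\le3\sqrt n$, except with probability $\exp(-\Omega_\eta(d))$. Then $\sigma_{\min}(SU)\ge n^{-1/2}$ for large $d$.

Round the entries of $S$ to multiples of $n^{-4}$ to get $\widetilde S$, so that $\norm{\widetilde S-S}\le n^{-3}$. Then $\widetilde SU$ has full rank, and
\[
\norm{(\widetilde SU)^\dagger\widetilde S-(SU)^\dagger S}=O(n^{-2})=o(\sqrt\eps).
\]
The prediction error of sketch-and-solve with $\widetilde S$ is $\norm{(\widetilde SU)^\dagger\widetilde Sy^\perp}^2$. By \eqref{eq:haarerr}, this is at most $\eps\norm{y^\perp}^2$ for large $d$.

The algorithm maintains the integer matrix $n^4\widetilde S[A\ y]$. It has $m(d+1)$ entries, each at most $n^52^L$ in absolute value. So it takes $m(d+1)(L+O(\log n))=(1+\eta+o(1))\,m_\eps dL$ bits. \done

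\subsection{Proof of Corollary \ref{cor:rd}}
Let $\alpha_\eps=\eps/(1+\eps)$ and $\alpha_+=\rho/(1+\rho)$. Define
\[
u_\eps(\alpha)=\frac1{\eps(1-\alpha)}-\frac1\alpha\quad\text{on }[\alpha_\eps,\alpha_+],\qquad u_\eps(\alpha)=0\quad\text{on }[0,\alpha_\eps].
\]
This function is continuous and nondecreasing, and $\alpha/(1+\alpha u_\eps(\alpha))=\min\{\alpha,\eps(1-\alpha)\}$.

On $[\alpha_\eps,\alpha_+]$, the integrand in \eqref{eq:rate} is $\frac1{\eps(1-\alpha)}-\frac{2+\eps}\alpha+\frac\eps{\alpha^2}$. With $\Lambda=\log\frac{1+\rho}{1+\eps}$, its integral is
\[
\frac\Lambda\eps-(2+\eps)\Big(\log\frac\rho\eps-\Lambda\Big)+\eps\Big(\frac1\eps-\frac1\rho\Big).
\]
The other two terms in \eqref{eq:rate} are $\log(\rho/\eps)$ and $1/\eps-1/\rho$. Adding the three and halving gives $\Rate[u_\eps]=R(\eps,\rho)$. The value is the same whether the profile is taken on $[\alpha_\eps,\alpha_+]$ or on $[0,\alpha_+]$.

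A sketch with the required guarantee achieves $u_\eps$ on $[\alpha_\eps,\alpha_+]$. So Theorem \ref{thm:lower} gives $\liminf(k^*\log2)/d\ge R(\eps,\rho)$.

Conversely, fix $0<\eps'<\eps$ and apply Theorem \ref{thm:upper} to $u_{\eps'}$ on $[0,\alpha_+]$. The error is at most $\eps'(1-\alpha)+o(1)$. Since $1-\alpha\ge1/(1+\rho)$, this is at most $\eps(1-\alpha)$ for large $d$. Let $\beta\downarrow0$ and then $\eps'\uparrow\eps$. By continuity of $R$, we get $\limsup(k^*\log2)/d\le R(\eps,\rho)$. \done

\end{document}
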